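\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{Finite Termination of Successive Parameter Continuation\\ for Optimization with Equality and Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a global convergence theorem for a variant of the successive continuation method of Kern\'evez and Doedel, as extended to inequality constraints by Li and Dankowicz. Their analysis is local and presupposes that each continuation run reaches its target. We show that this can fail on an open set of problems, and we repair the method by allowing released parameters to be fixed again. Consider a real-analytic problem on a Banach space whose equality constraints define a finite-dimensional manifold and whose inequality constraints satisfy the Mangasarian--Fromovitz condition. For every feasible initial point with a compact sublevel set, and almost every choice of monitor functions, the modified method reaches a local minimizer after a uniformly bounded number of runs, each along a regular solution curve. No convexity, strict complementarity, or second-order condition is assumed, and stationary points need not be isolated. Inequalities imposed pointwise on an interval are covered without discretization. We also treat infeasible initial points and bound the number of runs for polynomial problems.
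\end{abstract}

\noindent\textbf{Key words.} successive continuation, global convergence, local minimizers, semi-infinite constraints, boundary-value problems, subanalytic sets

\smallskip
\noindent\textbf{AMS subject classifications.} 65H20, 90C30, 90C34, 49M05, 32B20

\section{Introduction}\label{sec:intro}

Continuation methods trace curves of solutions to nonlinear equations. When the equations are the first-order conditions of an optimization problem with some design variables held fixed, such curves offer a route from a known solution of the constraints to an optimum. The route is attractive for periodic orbits and other boundary-value problems, where a good guess for the Lagrange multipliers is rarely available.

Kern\'evez and Doedel~\cite{KD,DKK} proposed to start with zero multipliers, switch branches at a fold of the objective, and then release the design variables one at a time, following each curve until the associated multiplier vanishes. Li and Dankowicz~\cite{LD} included finitely many inequalities by means of the Fischer--Burmeister function. Their lemmas give the local existence of the required branches. They conclude that $d+1$ runs lead to a Karush--Kuhn--Tucker (KKT) point on a $d$-dimensional constraint manifold, \emph{provided that every run attains its target value}. They point out both this proviso and the restriction to finitely many inequalities. For later developments and applications, see~\cite{ADLS}.

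Here we remove both limitations for real-analytic problems. The proviso cannot simply be dropped, since the original scheme can be trapped at every available branch point. We therefore follow curves only in the direction of decreasing objective, and allow a released parameter to be fixed again at its current value. Theorem~\ref{thm:main} shows that every such sequence of runs is finite. It also shows that, for almost all monitor functions, a sequence can come to a halt inside the computational domain only at a local minimizer. This excludes even those saddle points that no second-order test detects. The genericity concerns only the monitor functions, which the user chooses once at the outset. The objective, the constraints, and the initial point are not perturbed.

Several other path-following methods have a global theory. Probability-one homotopies reach a KKT point under global geometric hypotheses, such as convexity or a normal cone condition~\cite{Watson,FLY}. Guddat, Guerra Vazquez, and Jongen~\cite{GGJ} treat generic one-parameter problems and use a separate descent method to jump away from certain singularities. Potschka and Bock~\cite{PB} use a sequence of homotopies to discretize a flow. Their setting allows infinitely many degrees of freedom, and their convergence results are asymptotic. The algorithm closest to ours is that of Daskalakis, Golowich, Skoulakis, and Zampetakis~\cite{DGSZ}, which also releases coordinates in order and backtracks. It finds a first-order solution of a variational inequality on a box, under nondegeneracy assumptions and by a parity argument. We know of no earlier theorem that gives finite termination of a continuation method at a local minimizer for the class of problems considered here.

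The proof borrows several ideas. Networks of critical curves, built recursively on slices, appear in Diener's trajectory nets~\cite{Diener} and Canny's roadmaps~\cite{Canny}. Pham~\cite{Pham} tests local minimality using the critical points of the objective on spheres centered at the point in question. The genericity of distance functions is classical~\cite{Milnor}, as is the reduction of pointwise constraints to finitely many contact points~\cite{HK}. The difficulty particular to our setting is that runs end at singular points, which depend on the monitor functions, and the same monitor functions must supply a regular curve leading away from each of them.

Section~\ref{sec:problem} states the hypotheses, and section~\ref{sec:example} gives an example in which the original scheme fails. The main theorem is derived in section~\ref{sec:cont} from lemmas proved in Appendix~\ref{sec:lemmas}. Section~\ref{sec:impl} deals with infeasible initial points and the number of runs. Section~\ref{sec:appl} verifies the hypotheses for two problems drawn from~\cite{LD}, and section~\ref{sec:concl} discusses what remains open.

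\section{Problem statement}\label{sec:problem}

Let $U$ and $Y$ be real Banach spaces, let $\Phi:U\to Y$ and $\Psi_1:U\to\R$ be real analytic, and put $M=\Phi^{-1}(0)$. Let $G_1,\dots,G_q$ be real-analytic functions on a neighborhood of $M\times[0,1]$ in $U\times\R$. We seek a local minimizer of $\Psi_1$ on
\[
X=\{u\in M: G_i(u,t)\le0\ \text{ for } 1\le i\le q,\ 0\le t\le1\}.
\]
A constraint is \emph{scalar} if it does not depend on $t$; this is the case considered in~\cite{LD}. A pair $(i,t)$ is \emph{active} at $u$ if $G_i(u,t)=0$. We assume the following throughout.
\begin{itemize}
\item[(H1)] For all $u\in M$, $D\Phi(u)$ is onto and its nullspace has dimension $d$, where $1\le d<\infty$.
\item[(H2)] For all $u\in X$, some $v\in\ker D\Phi(u)$ satisfies $D_uG_i(u,t)v<0$ for all active $(i,t)$.
\end{itemize}
By (H1), $M$ is an analytic manifold of dimension $d$. We write $D_M$ for the derivative with respect to $u$ restricted to $T_uM$. Condition (H2) is the Mangasarian--Fromovitz condition. We speak of the \emph{linearly independent case} if all constraints are scalar and the active $D_MG_i(u)$ are linearly independent at every $u\in X$. This implies (H2).

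We use John's theorem~\cite{John} in the following form. If $u$ is a local minimizer of $\Psi_1$ on the intersection of $X$ with a submanifold of $M$, then some convex combination of $D\Psi_1(u)$ and finitely many active $D_uG_i(u,t)$ vanishes on the tangent space of that submanifold. Applied to $M$ itself, together with (H1) and (H2), it shows that every local minimizer on $X$ satisfies the KKT conditions
\begin{equation}\label{eq:kkt}
(D\Phi(u))^*\lambda+D\Psi_1(u)+\sum_a\sigma_aD_uG_{i_a}(u,t_a)=0,\qquad \sigma_a\ge0,\quad G_{i_a}(u,t_a)=0 .
\end{equation}

A \emph{computational domain} is an open, relatively compact, subanalytic subset $\Omega$ of $M$. Every compact subset of $M$ lies in one, for instance in a finite union of coordinate balls. Fix $\Omega$ and a bounded linear map $L:U\to\R^m$ that embeds a neighborhood of $\overline\Omega$ in $M$.

Such a map always exists. Indeed, cover a compact neighborhood of $\overline\Omega$ by finitely many charts whose coordinates are bounded linear functionals. The pairs of points that share no chart form a compact set disjoint from the diagonal, so finitely many further functionals separate them. For ordinary differential equations, $Lu$ may consist of the initial conditions and the problem parameters.

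Given any analytic functions $\Psi_2^0,\dots,\Psi_d^0$ on $U$, for example design variables, we use the \emph{monitor functions}
\begin{equation}\label{eq:monitors}
\Psi_k(u)=\Psi_k^0(u)+a_k\cdot Lu+b_k|Lu|^2,\qquad \theta_k=(a_k,b_k)\in\R^{m+1},\quad 2\le k\le d .
\end{equation}
The coefficients $\theta=(\theta_2,\dots,\theta_d)$ may be arbitrarily small. For scalar constraints, the continuation problem of~\cite{LD} is $F_{\rm aug}=0$, where $\Psi=(\Psi_1,\dots,\Psi_d)$,
\begin{equation}\label{eq:aug}
F_{\rm aug}(u,\lambda,\eta,\sigma,\mu,\nu,\kappa)=
\begin{pmatrix}\Phi(u)\\ \Psi(u)-\mu\\ (D\Phi(u))^*\lambda+(D\Psi(u))^*\eta+(DG(u))^*\sigma\\ \eta-\nu\\ \big(\chi(\sigma_i,-G_i(u))-\kappa_i\big)_{i=1}^q\end{pmatrix},
\end{equation}
and $\chi(a,b)=\sqrt{a^2+b^2}-a-b$. We let $F_1$ denote the restriction in which $\kappa=0$ and $\mu_2,\dots,\mu_d$ are fixed. For $k\ge2$, we let $F_k$ denote the restriction in which $\kappa=0$, $\nu_1=1$, $\nu_2=\dots=\nu_{k-1}=0$, and $\mu_{k+1},\dots,\mu_d$ are fixed. From a strictly feasible point, the scheme of~\cite{LD} uses $F_1,F_2,\dots,F_d$ in this order. It makes two runs with $F_1$, the second of which scales the multipliers until $\nu_1=1$.

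\section{Motivating example}\label{sec:example}

Let $u=(x,y,z)\in\R^3$, $\zeta(x,y)=x^3/3+x(y^2-1)$, and
\[
\Phi=z-\zeta(x,y),\qquad \Psi_1=y,\qquad \Psi_2=z,\qquad G_1=x^2+y^2-4 .
\]
Here $d=2$. In the coordinates $(x,y)$ on $M$ we are minimizing $y$ on a disk, and the only KKT point is $(0,-2)$. Let $u_0$ lie in the half-ellipse $\{x>0,\ x^2/3+y^2<1\}$ and off the unit circle. In the half-ellipse, $\zeta$ is negative and has the single critical point $(1,0)$, and it vanishes on the boundary. The level curve of $\zeta$ through $u_0$ is therefore closed and stays in the half-ellipse.

The first run of the scheme in~\cite{LD} follows this closed curve and never meets $G_1=0$. Its two branch points lie on the circle $\zeta_x=x^2+y^2-1=0$. From either of them the second run reaches $\nu_1=1$ without changing $u$. The third run solves $F_2=0$, which reduces to
\[
\nu_2\,\zeta_x=0,\qquad 1+\nu_2\,\zeta_y=0 .
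\]
It is thus confined to the unit circle, on which $|\nu_2|=1/|2xy|\ge1$. The target $\nu_2=0$ is not reached in either direction, even if the multipliers are rescaled so as to pass the poles of $\nu_2$.

The failure persists under small changes of $u_0$ and $C^1$-small changes of the data. The first run remains a closed curve in $\{G_1<0\}$. The points of the disk where $D_M\Psi_1$ and $D_M\Psi_2$ are dependent remain in a thin annulus about the unit circle, and in this annulus $D_M\Psi_1\ne0$ and $G_1<0$.

A different order of the same restrictions succeeds. First follow $F_1=0$ to the lowest point of the closed curve. Next follow $F_2=0$ down the circle to $(0,-1)$, where $\nu_2\to\infty$ and $\mu_2\to0$. Now fix $\mu_2$ again, at the value $0$. The level set $\zeta=0$ is singular at $(0,-1)$, but it contains the segment $x=0$, $-2<y<-1$. This segment is a regular solution curve of $F_1=0$ with zero multipliers, and it ends at the minimizer.

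\section{Successive continuation}\label{sec:cont}

To state the general rule, we first replace the pointwise constraints by finitely many equations. Let $J$ be the integer provided by Lemma~\ref{lem:contacts}. A \emph{contact type} is a pair $(i,h)$, where
\[
h(u,t)=t-j/J\quad(0\le j\le J)\qquad\text{or}\qquad h(u,t)=\partial_t^jG_i(u,t)\quad(1\le j\le J).
\]
For a scalar constraint we use only $h=t$. A \emph{contact} of this type at $u\in\Omega$ is a number $t\in[0,1]$ with
\[
G_i(u,t)=0,\qquad h(u,t)=0,\qquad \partial_th(u,t)\ne0,
\]
where we require $0<t<1$ for the second kind of $h$. Near a contact, the equation $h=0$ determines an analytic function $t=\tau(u)$, and hence a \emph{reduced constraint} $g(u)=G_i(u,\tau(u))$. If $u$ is feasible, then $Dg(u)=D_uG_i(u,t)$, because either $\tau$ is constant or $t$ is an interior maximum of $G_i(u,\cdot)$. A \emph{working set} $B$ is a list of $r$ contact types, with $0\le r\le d$ and repetitions allowed. There are finitely many working sets.

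For $\bar u\in\Omega$ and $1\le k\le d$, define the \emph{slices}
\[
M_k(\bar u)=\{u\in\Omega:\Psi_j(u)=\Psi_j(\bar u)\text{ for }j>k\},\qquad S_k(\bar u)=M_k(\bar u)\cap X .
\]
They increase with $k$, and $S_d(\bar u)=X\cap\Omega$. Let $N_{k,B}(\bar u)$ be the set of $(u,t_1,\dots,t_r)$ such that $u\in M_k(\bar u)$, each $t_a$ is a contact at $u$ of the $a$th type in $B$, and
\[
D_Mg_1,\dots,D_Mg_r,\ D_M\Psi_{k+1},\dots,D_M\Psi_d
\]
are linearly independent at $u$. If nonempty, this is an analytic manifold of dimension $k-r$, and its projection to $M$ is an immersion. We regard functions of $u$ as functions on it.

\begin{definition}\label{def:regular}
For $k\ge2$, a point of $N_{k,B}(\bar u)$ is \emph{regular} if the following hold.
\begin{enumerate}
\item The derivative $Q$ of $(\Phi,\Psi_k,\dots,\Psi_d,g_1,\dots,g_r)$ at $u$ is onto.
\item There are multipliers with $\eta_k\ne0$ and all $\sigma_a\ne0$ such that
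\begin{equation}\label{eq:adj}
(D\Phi(u))^*\lambda+D\Psi_1(u)+\sum_{j\ge k}\eta_jD\Psi_j(u)+\sum_{a=1}^r\sigma_aDg_a(u)=0 .
\end{equation}
\item The Hessian of $\langle\lambda,\Phi\rangle+\Psi_1+\sum_{j\ge k}\eta_j\Psi_j+\sum_a\sigma_ag_a$ is nondegenerate on $\ker Q$.
\end{enumerate}
For $k=1$, a point is regular if $B$ is empty and $D_M\Psi_1,\dots,D_M\Psi_d$ are independent. In this case all multipliers are taken to be zero. The set of regular points is denoted by $\Gamma_{k,B}(\bar u)$.
\end{definition}

By Lemma~\ref{lem:curve}, $\Gamma_{k,B}(\bar u)$ is a one-dimensional analytic manifold along which the defining equations have full rank, and both $\Psi_1$ and $\Psi_k$ are local coordinates on it. Take the interior, relative to $\Gamma_{k,B}(\bar u)$, of the set of its points with $u\in X$. We call the connected components of this interior \emph{arcs of level $k$}. Each arc is parameterized by the objective value as $\gamma(s)$, $\alpha<s<\beta$. By (T4) of the appendix, $\gamma$ extends continuously to $[\alpha,\beta]$, with $u$-component in $\overline\Omega$.

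\begin{definition}
Let $\bar u\in X\cap\Omega$, and let $\gamma$ be an arc of $\Gamma_{k,B}(\bar u)$. Suppose that $\gamma(s_0)$ has $u$-component $\bar u$ for some $s_0\in(\alpha,\beta]$. The passage along $\gamma$ from $s_0$ down to $\alpha$ is a \emph{run} of level $k$ from $\bar u$. It ends at the $u$-component of $\gamma(\alpha)$, which we call the \emph{lower end} of the arc. A \emph{chain} from $u_0$ is a possibly empty sequence of runs, the first from $u_0$ and each later one from the end of its predecessor. It is \emph{maximal} if it cannot be extended.
\end{definition}

A run thus continues until a multiplier vanishes, the first or third regularity condition fails, a contact ceases to be of its type, feasibility is about to be lost, or $\partial\Omega$ is reached. Along a chain, $u$ moves continuously in $X$ and $\Psi_1$ strictly decreases. In particular, no run starts from a local minimizer.

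\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}, and fix $\Omega$, $L$, and $\Psi^0_2,\dots,\Psi^0_d$.
\begin{enumerate}
\item[(i)] There is an integer $R$, independent of $\theta$ and of the initial point, such that every chain has at most $R$ runs.
\end{enumerate}
Moreover, for every $u_0\in X\cap\Omega$, the following hold for all $\theta$ outside a closed set of measure zero.
\begin{enumerate}
\item[(ii)] A chain from $u_0$ that ends at a point of $\Omega$ which is not a local minimizer of $\Psi_1$ on $X$ can be extended by another run.
\item[(iii)] In the linearly independent case, this run can be chosen so that, between its endpoints, it solves $F_k=0$, where $k$ is its level. At all but finitely many of its points, $F_k$ is analytic and its derivative is onto with one-dimensional nullspace.
\end{enumerate}
Consequently, every maximal chain from $u_0$ ends at a local minimizer or on $\partial\Omega$. If $\Omega$ contains the connected component of $u_0$ in $\{u\in X:\Psi_1(u)\le\Psi_1(u_0)\}$, then it ends at a local minimizer, and \eqref{eq:kkt} holds there.
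\end{theorem}

\begin{proof}
We use the notion of definability and the properties (T1)--(T5) recalled in the appendix.

\emph{Step 1: counting runs.} The arcs are the components of the members of finitely many definable families with parameters $(\theta,\bar u)$. By (T2), there is an integer $P$ such that each slice $M_k(\bar u)$ carries at most $P$ arcs of level $k$.

Consider consecutive runs of levels at most $k$. They all lie in a single slice $M_k(\bar u)$. None of its arcs is used twice, because after a run along an arc the objective is at most its infimum on that arc. At most $P$ of the runs therefore have level $k$, and they separate at most $P+1$ blocks of runs of lower level. If $R_k$ is the greatest possible number of consecutive runs of levels at most $k$, then $R_0=0$ and $R_k\le P+(P+1)R_{k-1}$. This proves (i) with
\begin{equation}\label{eq:R}
R=(P+1)^d-1 .
\end{equation}

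\emph{Step 2: reduction to a density statement.} By (T2), the arcs themselves form a definable family. Since chains have bounded length, the statement that some chain from $u_0$ ends at $\bar u$ is definable in $(\theta,\bar u)$. Local minimality is also definable.

In the linearly independent case, call a run \emph{complementary} if $\sigma_a>0$ along it for all $a$, and if constraints outside its working set are active at only finitely many of its points. This too is a definable property, since a definable set is finite exactly when it is discrete. By Lemma~\ref{lem:curve}, a complementary run has the properties stated in (iii).

Call $\theta$ \emph{bad} if some chain from $u_0$ ends at a point of $\Omega$ that is not a local minimizer and from which no run starts (no complementary run, in the linearly independent case). The bad set is definable. By (T3), it suffices to show that it contains no product $O_2\times\dots\times O_d$ of nonempty open sets.

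\emph{Step 3: choosing the monitor functions in reverse order.} The slices of level $k$ depend only on $\theta_{k+1},\dots,\theta_d$, and the arcs of level $k$ only on the $\theta_j$ with $j\ge k$. We use this to choose $\theta_d,\dots,\theta_2$ in turn, together with finite sets
\[
\{u_0\}=Z_{d+1}\subset Z_d\subset\dots\subset Z_1\subset X\cap\Omega .
\]
We maintain the property that $S_k(\bar u)$ is \emph{admissible}, in the sense defined before Lemma~\ref{lem:good}, for every $\bar u\in Z_{k+1}$. This is vacuously true for $k=d$.

Suppose that $Z_{k+1}$ and $\theta_{k+1},\dots,\theta_d$ have been chosen. If $k\ge2$, choose $\theta_k\in O_k$ so that the conclusions of Lemma~\ref{lem:good} hold for each of the finitely many slices $S_k(\bar u)$, $\bar u\in Z_{k+1}$. If $k=1$, there is nothing to choose. Let $Z_k$ consist of $Z_{k+1}$ and those lower ends of the level-$k$ arcs in these slices that lie in $\Omega$. This set is finite. Each new point belongs to the slice from which it arose, because slices are closed in $\Omega$. For $k\ge2$, Lemma~\ref{lem:good}(a) then shows that $S_{k-1}(\bar u)$ is admissible for all $\bar u\in Z_k$.

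\emph{Step 4: conclusion.} For each $\bar u\in Z_1$ and each $k$, there is $\bar u'\in Z_{k+1}$ with $M_k(\bar u)=M_k(\bar u')$. Indeed, for $j\le k$, a point of $Z_j$ shares its level-$j$ slice, and hence its level-$k$ slice, with a point of $Z_{j+1}$. It follows that a run from a point of $Z_1$ ends in $Z_1\cup\partial\Omega$, and so does every chain from $u_0$.

Let $\bar u\in Z_1$ fail to be a local minimizer on $X$, and let $k$ be the least index such that $\bar u$ is not a local minimizer on $S_k(\bar u)$. This slice is one of those treated in Step 3. Lemma~\ref{lem:escape} therefore provides a run of level $k$ from $\bar u$, which is complementary in the linearly independent case. Thus the chosen $\theta$ is not bad, and (ii) and (iii) follow. The final assertions hold because a chain is connected, feasible, and descending.
\end{proof}

Three features of the method deserve comment.
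\begin{itemize}
\item \emph{Initialization.} No guess for the multipliers is needed. They vanish on runs of level $1$. At any other regular point they are the unique solution of the linear equation \eqref{eq:adj}. They may jump or diverge at the junction of two runs, as in section~\ref{sec:example}. Constraints may be active at $u_0$.
\item \emph{Continuation order.} Any available run may be taken, and no choice leads to a dead end. The proof shows that one is available at the lowest level at which the current point is not a local minimizer on its slice.
\item \emph{Termination.} At each junction there are finitely many arcs to examine. The point is a local minimizer if and only if none of them descends from it.
\end{itemize}

\section{Some implementation details}\label{sec:impl}

An infeasible initial point can be handled by the usual preliminary phase with a slack variable, which takes the place of the relaxation parameters $\kappa$ of~\cite{LD}. Let $V(u)=\max_{i,t}G_i(u,t)$, and let $u_0\in\Omega$ satisfy $V(u_0)>0$. The \emph{auxiliary problem} is to minimize $s$ subject to $\Phi(u)=0$ and $G_i(u,t)-s\le0$. We start it from $(u_0,V(u_0))$ in the domain $\Omega\times(0,V(u_0)+1)$, with its own monitor functions of the form \eqref{eq:monitors} in $(Lu,s)$.

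\begin{corollary}\label{cor:infeasible}
Follow a maximal chain of the auxiliary problem. If it ends in $\Omega\times\{0\}$, continue with a maximal chain of the original problem. The total number of runs is bounded. For almost all choices of the two sets of monitor coefficients, the final $u$ lies on $\partial\Omega$, or is a local minimizer of $\Psi_1$ on $X$, or is a local minimizer of $V$ on $M$ with $V(u)>0$.
\end{corollary}

\begin{proof}
The auxiliary problem satisfies (H1), and it satisfies (H2) with $v=\partial/\partial s$. By Theorem~\ref{thm:main}, for almost all coefficients its maximal chains end with $u\in\partial\Omega$, with $s=0$, or at a local minimizer with $s>0$. In the last case $s=V(u)$, and the continuity of $V$ makes $u$ a local minimizer of $V$. If $s=0$, then $u\in X$.

For fixed auxiliary coefficients there are finitely many possible endpoints, since chains have bounded length and finitely many runs start from each point. Apply Theorem~\ref{thm:main} to the original problem at each endpoint in $\Omega\times\{0\}$. The set of pairs of coefficient vectors for which the conclusion fails is definable, hence measurable, and it is null by Fubini's theorem.
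\end{proof}

The next result indicates what replaces the count of $d+1$ runs. Its second part uses a rescaling of Nesterov's Chebyshev--Rosenbrock function. Jarre~\cite{Jarre} used the oscillating valley of that function to obtain a lower bound for piecewise linear descent paths.

\begin{proposition}\label{prop:count}
{\rm(a)} Let $U=\R^n$, let $L$ be the identity, and let $\Omega$ be the intersection of $M$ with an open ball. If the constraints are scalar and all data are polynomials of degree at most $\delta$, where $\delta\ge2$, then one may take $R=(n\delta(q+1))^{O(nd)}$.

{\rm(b)} For each $d\ge2$, there are a coercive quartic on $M=\R^d$, with $q=0$, and an initial point with the following property. Whenever $|\Psi_d-x_d|\le1/4$ on $\Omega$, every chain from this point to a local minimizer has at least $2^{d-1}$ runs.
\end{proposition}

\begin{proof}
(a) For $k\ge2$, the first and third conditions in Definition~\ref{def:regular} together say that a square Jacobian of order at most $2n$ is nonsingular. For $k=1$, regularity is a single condition of this kind. The feasible regular points, together with their multipliers, are therefore described by sign conditions on $O(n+q)$ polynomials of degree at most $2n\delta$ in at most $2n$ variables.

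The realizable sign conditions of $s$ polynomials of degree at most $\delta'$ in $n'$ variables have at most $(O(s\delta'))^{n'}$ connected components in total~\cite{BPR}. Each component of the feasible part of $\Gamma_{k,B}$ is a point or an interval, so it contains at most one arc. There are at most $(q+1)^d$ working sets. Hence $P\le(n\delta(q+1))^{O(n)}$, and \eqref{eq:R} gives the claim.

(b) Let $u_0=(-1,1,\dots,1)$ and
\[
\Psi_1(x)=\epsilon(x_1-1)^2+\sum_{j=1}^{d-1}(x_{j+1}-2x_j^2+1)^2 .
\]
The expressions in parentheses are global coordinates, so $(1,\dots,1)$ is the only stationary point. Along a chain, $\Psi_1\le4\epsilon$, and so $|x_{j+1}-2x_j^2+1|\le2\sqrt\epsilon$. For small $\epsilon>0$, this gives $|x_d-T(x_1)|\le1/4$ whenever $|x_1|\le1$, where $T$ is the Chebyshev polynomial of degree $2^{d-1}$.

Consider the first passage of $x_1$ through each of the $2^{d-1}+1$ points of $[-1,1]$ where $|T|=1$. These passages occur in order, and at them $\Psi_d$ is alternately at least $1/2$ and at most $-1/2$. But $\Psi_d$ is monotone on runs of level $d$ and constant on all others. At least $2^{d-1}$ runs are therefore needed.
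\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Doedel's example}

The following problem is studied numerically in~\cite[section 6.1]{LD}. Minimize
\[
\Psi_1=\tfrac1{10}|p|^2+\int_0^1(x(t)-1)^2\,dt
\]
over $p\in\R^3$ and $x\in C^2[0,1]$ with $x(0)=x(1)=0$, subject to
\[
\Phi=\ddot x+p_1e(x)=0,\qquad G=\tfrac12-\int_0^1x\,dt\le0,
\]
where $e(x)=\exp(x+p_2x^2+p_3x^4)$ and $Y=C[0,1]$. We claim that $(D\Phi,DG)$ is onto at every point of $M$. Since $D\Phi$ is Fredholm of index $3$, this gives (H1) with $d=3$ and places us in the linearly independent case.

Applying the Green's operator of $d^2/dt^2$ shows that a functional annihilating the range is given by a constant $c$ and a function $w\in C^2[0,1]$ with
\[
\ddot w+p_1e'(x)w=c,\qquad w(0)=w(1)=0,\qquad \int_0^1we(x)\,dt=p_1\int_0^1we(x)x^2\,dt=0 .
\]
If $p_1=0$, then $x=0$ and $w=ct(t-1)/2$, so $c=0$ and $w=0$.

If $p_1\ne0$, then $x$ is strictly concave or strictly convex, it is symmetric about $t=1/2$, and $\dot x\ne0$ on $[0,1/2)$. The Wronskian $W=\dot w\dot x-w\ddot x$ satisfies
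\[
\dot W=c\,\dot x,\qquad \frac{d}{dt}\Big(\frac{w}{\dot x}\Big)=\frac{W}{\dot x^2}\quad\text{on }[0,1/2).
\]
The odd part of $w$ about $1/2$ solves the same boundary-value problem with $c=0$, and its Wronskian vanishes at $1/2$. It is therefore a multiple of $\dot x$ that vanishes at $0$, and so it is zero. Thus $w$ is even. Since $W$ is monotone on $[0,1/2]$ and $w(0)=0$, the function $w$ changes sign at most once in $(0,1/2)$. Let $t_*$ be the location of the sign change, with $t_*=0$ if there is none. Then $we(x)(x^2-x(t_*)^2)$ has one sign and integral zero. Hence $w=0$ and $c=0$, which proves the claim.

A bound on $\Psi_1$ bounds $p$ and $\int_0^1|x|\,dt$. Concavity or convexity gives $\max|x|\le2\int_0^1|x|\,dt$, and the differential equation then bounds $x$ in $C^3$. The sublevel sets of $\Psi_1$ in $M$ are therefore compact. Theorem~\ref{thm:main} applies with $Lu=(\dot x(0),p)$, $\Psi_2^0=p_2$, and $\Psi_3^0=p_3$. For every feasible initial point and almost every $\theta$, finitely many runs of $F_1$, $F_2$, and $F_3$ lead to a local minimizer.

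\subsection{Optimal control}

In~\cite[section 6.2]{LD}, a quadratic cost is minimized for an inverted pendulum on a cart with a given initial state. The force $w_p(t)$ on the cart, $0\le t\le2$, is a polynomial with coefficients $p\in\R^{10}$, and it is limited there by an integral inequality. We impose instead the pointwise bounds $\pm w_p(t)\le w_{\max}$, where $w_{\max}>0$.

The potential energy is bounded, the kinetic energy is uniformly positive definite, and the total energy changes at the rate $w_p$ times the velocity of the cart. Solutions therefore exist on $[0,2]$ for every $p$, so $M$ is an analytic graph over $\R^{10}$ and (H1) holds. The feasible set is compact and contains $p=0$. The tangent direction with $p$-component $-p$ verifies (H2). After rescaling time, Theorem~\ref{thm:main} shows that, for $\Omega\supset X$ and almost every $\theta$, every maximal chain from $p=0$ ends at a local minimizer. Inputs that touch a bound to high order, or coincide with it identically, need no separate treatment.

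\section{Conclusions}\label{sec:concl}

Once released parameters may be fixed again, successive continuation becomes a finite procedure for reaching a local minimizer of an analytic problem. Compared with~\cite{LD}, the success of each run is no longer assumed, the conclusion is local minimality rather than stationarity, linear independence is replaced by the Mangasarian--Fromovitz condition, and pointwise inequalities are allowed. In return we require analytic data, the constraint qualification on the whole feasible set, and generic monitor functions.

The theorem concerns exact solution curves. It does not bound the cost of tracing them or of switching branches at a degenerate junction. The latter cannot be expected to be cheap in general, since deciding local minimality is NP-hard~\cite{MK}. It would be useful to know whether linear monitor functions suffice, and to close the gap between the two bounds in Proposition~\ref{prop:count}.

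\appendix
\section{Essential lemmas}\label{sec:lemmas}

We identify $\overline\Omega$ with $L(\overline\Omega)\subset\R^m$. \emph{Definable} means definable in the o-minimal structure $\R_{\rm an}$, that is, globally subanalytic. The set $\Omega$ is definable, as is the restriction to a compact subanalytic set of any function analytic near it. We use the following standard facts~\cite{vdD,vdDM}.
\begin{itemize}
\item[(T1)] Sets obtained from definable sets by first-order formulas are definable. In particular, closures, tangent bundles, and derivatives are definable.
\item[(T2)] A definable set is a finite union of connected definable $C^2$ manifolds, so it is finite if it is discrete. In a definable family, the number of connected components is uniformly bounded, and the components form a definable family.
\item[(T3)] If all fibers of a definable surjection $E\to E'$ have dimension $j$, then $\dim E=\dim E'+j$. The locus where the fiber has a given dimension is definable. A definable subset of $\R^n$ has empty interior exactly when its dimension is less than $n$, and its closure then has measure zero.
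\item[(T4)] A definable function of one variable is piecewise continuous and monotone, so bounded definable curves have one-sided limits. A point of $\overline E\setminus E$, with $E$ definable, is the limit of a continuous definable curve in $E$.
\item[(T5)] A compact definable set has a definable triangulation in which any finitely many given definable subsets are unions of open simplices.
\end{itemize}
By (T2), a definable $C^1$ function on a definable manifold has finitely many critical values. All points of a zero-dimensional manifold count as critical. The conditions in Definition~\ref{def:regular} can be expressed on $M$ without reference to $\lambda$. Hence $N_{k,B}(\bar u)$ and $\Gamma_{k,B}(\bar u)$ are definable jointly in $(\theta,\bar u)$.

For $u\in X$, let $A(u)\subset T_u^*M$ be the span of the $D_MG_i(u,t)$ over all active pairs $(i,t)$.

\begin{lemma}\label{lem:contacts}
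There is an integer $J\ge1$ such that, for every $u\in X\cap\Omega$, the space $A(u)$ is spanned by the derivatives $D_Mg(u)$ of the reduced constraints of contacts at $u$.
\end{lemma}

\begin{proof}
Consider the functions $\varphi(t)=G_i(u,t)$ and $\varphi(t)=D_MG_i(u,t)v$, where $u\in\overline\Omega$, $v\in T_uM$, and $|Lv|\le1$. By compactness, they extend holomorphically to a neighborhood of a common closed complex rectangle that contains $[0,1]$ in its interior, with analytic dependence on $(u,v)$. On the rectangle they form a definable family. By (T2), some $J$ bounds the size of every finite set $\{\varphi=w\}$, $w\in\mathbb C$. A zero of order $n$ produces $n$ distinct solutions of $\varphi=w$ for small $w\ne0$. So, unless $\varphi\equiv0$, it has at most $J$ zeros in $[0,1]$, each of order at most $J$.

Let $u\in X\cap\Omega$. Scalar constraints need no argument. If $G_i(u,\cdot)\not\equiv0$, an active $t\in(0,1)$ is a zero of some order $n$ with $2\le n\le J$, and hence a contact with $h=\partial_t^{n-1}G_i$. An active endpoint is a contact with $h=t$ or $h=t-1$. If $G_i(u,\cdot)\equiv0$, the $J+1$ points $j/J$ are contacts. A vector annihilated by all $D_MG_i(u,j/J)$ is then annihilated by $D_MG_i(u,t)$ for every $t$, so the two families have the same span.
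\end{proof}

\begin{lemma}\label{lem:curve}
The set $\Gamma_{k,B}(\bar u)$ is a one-dimensional analytic manifold on which $\Psi_1$ and $\Psi_k$ are local coordinates. Its defining equations have surjective derivative with one-dimensional nullspace. If the constraints are scalar, a feasible regular point with all $\sigma_a>0$ gives a root of $F_k$. If, in addition, no constraint outside $B$ is active, then $F_k$ is analytic near this root and its derivative is onto with one-dimensional nullspace.
\end{lemma}

\begin{proof}
Let $k\ge2$ and eliminate the $t_a$. The defining equations are \eqref{eq:adj}, $\Phi=0$, $g_a=0$, and $\Psi_j=\mu_j$ for $j\ge k$, with $\mu_k$ free. For fixed $\mu_k$, their derivative is
\[
(v,\xi)\mapsto(Hv+Q^*\xi,\ Qv),
\]
where $H$ is the Hessian in Definition~\ref{def:regular}. Since $Q$ is onto, $Q^*$ is injective and its range is the annihilator of $\ker Q$. Given a right-hand side $(\phi,y)$, the equation $Qv=y$ determines $v$ modulo the finite-dimensional space $\ker Q$. Nondegeneracy of $H$ then singles out the one $v$ for which $\phi-Hv$ annihilates $\ker Q$, and this determines $\xi$. The derivative is thus an isomorphism.

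The multipliers are determined continuously by $(u,t)$, and the remaining requirements are open conditions. The implicit function theorem therefore parameterizes $\Gamma_{k,B}$ locally by $\mu_k$. Applying \eqref{eq:adj} to the tangent vector gives $d\Psi_1/d\mu_k=-\eta_k\ne0$.

For $k=1$, the map $(D\Phi,D\Psi)$ is an isomorphism, so $\Gamma_{1,\emptyset}$ is parameterized locally by $\mu_1$. At zero multipliers, the linearized adjoint equation does not involve the variation of $u$, and it is an isomorphism in the variations of $(\lambda,\eta)$.

For scalar constraints, set the multipliers that do not occur in \eqref{eq:adj} equal to zero. Feasibility and $\sigma_a>0$ give $\chi(\sigma_i,-G_i)=0$ for all $i$. Under the additional hypothesis, no argument of $\chi$ equals $(0,0)$. The linearization of the $i$th complementarity equation is then $DG_i(u)v$ for $i\in B$, and minus the variation of $\sigma_i$ for $i\notin B$. The last claim thus reduces to those already proved.
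\end{proof}

In the next two lemmas, $k\ge2$ is fixed, and \emph{generic} means for all $\theta_k$ outside a nowhere dense subset of $\R^{m+1}$. The sets in their hypotheses do not depend on $\theta_k$.

\begin{lemma}\label{lem:generic}
Let $N$ be a definable $C^2$ manifold of dimension $n$ with a definable $C^2$ immersion into $\Omega$, and let $N'\subset N$ be definable of lower dimension. For generic $\theta_k$ the following hold, with derivatives taken along $N$.
\begin{enumerate}
\item[(a)] $\Psi_k$ has finitely many critical points on $N$.
\item[(b)] Consider the points where $D\Psi_1\ne0$ and $D\Psi_k=sD\Psi_1$ for some $s\in\R$. All but finitely many of them lie outside $N'$ and are such that the Hessian of $\Psi_k-s\Psi_1$ is nondegenerate on $\ker D\Psi_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (T3), a definable subset of $N\times\R^{m+1}$ of dimension at most $m+1$ has finite fibers over generic $\theta_k$. We show that the exceptional pairs $(x,\theta_k)$ form such a set. Let $e:N\to\R^m$ be the given immersion followed by $L$.

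For fixed $x$, the affine map $\theta_k\mapsto D\Psi_k(x)\in T_x^*N$ is onto, because $De(x)$ is injective. Its zero set has dimension $m+1-n$, which proves (a).

If $D\Psi_1(x)\ne0$, the $\theta_k$ with $D\Psi_k(x)\in\R\,D\Psi_1(x)$ form an affine space $E_x$ of dimension $m+2-n$. The pairs with $x\in N'$ and $\theta_k\in E_x$ therefore form a set of dimension at most $m+1$.

On $E_x$, the number $s$ and the Hessian of $\Psi_k-s\Psi_1$ at $x$ are affine in $\theta_k$. Adding $\rho\,(-2e(x),1)$ to $\theta_k$ adds $\rho\,|e-e(x)|^2$ to $\Psi_k$, up to a constant. This preserves $E_x$ and $s$, and it adds $2\rho$ times the positive definite form $|De(x)\,\cdot\,|^2$ to the Hessian. The determinant of the Hessian on $\ker D\Psi_1(x)$ is thus nonzero for large $\rho$, so it is a nonzero polynomial on $E_x$. (For $n=1$ it equals $1$.) Its zero set has dimension at most $m+1-n$, which proves (b).
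\end{proof}

From now on, $\operatorname{cl}$ denotes closure in $\Omega$.

\begin{lemma}\label{lem:closure}
Let $E\subset\Omega$ be definable. For generic $\theta_k$ and every $c\in\R$, the set
\[
\big(\operatorname{cl}E\cap\{\Psi_k=c\}\big)\setminus\operatorname{cl}\big(E\cap\{\Psi_k=c\}\big)
\]
is finite.
\end{lemma}

\begin{proof}
Triangulate $\overline\Omega$ compatibly with $\Omega$ and $E$, and write each open simplex in $\Omega$ as a finite union of definable $C^2$ manifolds. By Lemma~\ref{lem:generic}(a), for generic $\theta_k$ the function $\Psi_k$ has only finitely many local extrema, strict or not, on each of these simplices.

Let $u\in\operatorname{cl}E$ satisfy $\Psi_k(u)=c$, and suppose that $u$ is not a local extremum on the open simplex $\Delta$ containing it. Then $\Delta$ is a face, possibly improper, of an open simplex $\Delta'\subset E$. By convexity of simplices, $u$ has arbitrarily small open neighborhoods $O$ for which $O\cap\Delta'$ is connected. The function $\Psi_k-c$ takes both signs on $O\cap\Delta$, and hence, by continuity, on $O\cap\Delta'$. It therefore vanishes somewhere on $O\cap\Delta'$. Thus $u\in\operatorname{cl}(E\cap\{\Psi_k=c\})$.
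\end{proof}

A slice $S=S_k(\bar u)$ is \emph{admissible} if $D_M\Psi_{k+1},\dots,D_M\Psi_d$ are linearly independent modulo $A(u)$ at all but finitely many $u\in S$. Let $C$ be the finite set of critical values of $\Psi_1$ on the manifolds $N_{k,B}(\bar u)$, and put $S^{<\ell}=\{u\in S:\Psi_1(u)<\ell\}$. None of these objects depends on $\theta_k$.

\begin{lemma}\label{lem:good}
Let $k\ge2$ and let $S=S_k(\bar u)$ be admissible. For generic $\theta_k$ the following hold.
\begin{enumerate}
\item[(a)] $D_M\Psi_k,\dots,D_M\Psi_d$ are independent modulo $A(u)$ at all but finitely many $u\in S$. In particular, $S_{k-1}(u)$ is admissible for every $u\in S$.
\item[(b)] With finitely many exceptions, every $u\in S$ that has $\Psi_1(u)\notin C$ and is a local minimizer on $S_{k-1}(u)$ is the projection of a point of some $\Gamma_{k,B}(\bar u)$. In the linearly independent case, this point can be chosen with all $\sigma_a>0$.
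\item[(c)] The conclusion of Lemma~\ref{lem:closure} holds for $E=S^{<\ell}$, for each $\ell\in C$.
\item[(d)] In the linearly independent case, each $\Gamma_{k,B}(\bar u)$ has only finitely many feasible points at which a constraint outside $B$ is active.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:generic} to each $N=N_{k,B}(\bar u)$. For $N'$, take the union of the projections to $N$ of the manifolds $N_{k,B'}(\bar u)$, where $B'$ is $B$ with one type appended. Apply Lemma~\ref{lem:closure} to the sets in (c). These are finitely many generic conditions on $\theta_k$, and they include (c).

(a) Let $u\in S$ be a point where $D_M\Psi_{k+1},\dots,D_M\Psi_d$ are independent modulo $A(u)$. By Lemma~\ref{lem:contacts}, choose contacts whose derivatives form a basis of $A(u)$. They give a point of some $N_{k,B}(\bar u)$ over $u$. If adjoining $D_M\Psi_k$ destroys the independence, this point is critical for $\Psi_k$ on that manifold. There are finitely many such points.

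(b) Discard the finitely many exceptions in (a). Then $M_{k-1}(u)$ is a manifold near $u$, and John's theorem gives
\[
\eta_1D_M\Psi_1+\sum_{j\ge k}\eta_jD_M\Psi_j+\sum_a\sigma'_aD_MG_{i_a}(u,t_a)=0,
\]
where the pairs $(i_a,t_a)$ are active and $(\eta_1,\sigma')$ is nonnegative and nonzero. If $\eta_1=0$, independence modulo $A(u)$ forces $\eta_j=0$ for all $j\ge k$, and the remaining relation contradicts (H2). So we may take $\eta_1=1$.

Expand the last sum in a basis of $A(u)$ given by contacts, and let $B$ list the types of those whose coefficients $\sigma_a$ are nonzero. In the linearly independent case, the basis consists of all active constraints, so these coefficients are positive. We obtain a point of $N_{k,B}(\bar u)$ at which $Q$ is onto and, by (H1), \eqref{eq:adj} holds.

Along $N_{k,B}(\bar u)$, we have $D\Psi_1=-\eta_kD\Psi_k$ at this point. This derivative is nonzero because $\Psi_1(u)\notin C$, and so $\eta_k\ne0$. The Lagrangian in Definition~\ref{def:regular} is stationary at $u$, and on $N_{k,B}(\bar u)$ it differs from $\Psi_1+\eta_k\Psi_k$ by a constant. Its Hessian on $\ker Q$ is therefore $\eta_k$ times the form in Lemma~\ref{lem:generic}(b), with $s=-1/\eta_k$. That form is nondegenerate with finitely many exceptions.

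(d) By admissibility and linear independence, all but finitely many of the points in question belong to $N'$. The claim follows from Lemma~\ref{lem:generic}(b).
\end{proof}

\begin{lemma}\label{lem:escape}
Let $\bar u\in X\cap\Omega$, and suppose that $S=S_k(\bar u)$ is admissible and that $\bar u$ is not a local minimizer of $\Psi_1$ on $S$. If $k\ge2$, suppose also that the conclusions of Lemma~\ref{lem:good} hold for $S$ and that $\bar u$ is a local minimizer on $S_{k-1}(\bar u)$. Then there is a run of level $k$ from $\bar u$. In the linearly independent case, it can be chosen complementary.
\end{lemma}

\begin{proof}
Let $\ell=\Psi_1(\bar u)$, and choose $u_n\in S^{<\ell}$ with $u_n\to\bar u$. We first show that $\bar u$ is a limit of points of $S^{<\ell}$ that are projections of regular points of level $k$. Note that any sequence in $S^{<\ell}$ converging to $\bar u$ eventually avoids any given finite set, and that its objective values eventually avoid $C$.

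Let $k=1$. For large $n$, admissibility gives $u_n\in N_{1,\emptyset}(\bar u)$, and $u_n$ is regular because $\Psi_1(u_n)\notin C$.

Let $k\ge2$ and $c=\Psi_k(\bar u)$. We claim that $\bar u$ is an isolated point of
\[
T=\operatorname{cl}(S^{<\ell})\cap\{\Psi_k=c\}\subset S_{k-1}(\bar u).
\]
Take an open neighborhood $O$ of $\bar u$ such that $\Psi_1\ge\ell$ on $O\cap S_{k-1}(\bar u)$. Every point of $T\cap O$ then has objective value $\ell$ and is a local minimizer on $S_{k-1}(\bar u)$. There are two cases.
\begin{itemize}
\item If $\ell\notin C$, Lemma~\ref{lem:good}(b) shows that all but finitely many points of $T\cap O$ are projections of regular points with $\Psi_k=c$. By Lemma~\ref{lem:curve}, these regular points form discrete definable sets, so there are finitely many of them.
\item If $\ell\in C$, observe that $O$ does not meet $S^{<\ell}\cap\{\Psi_k=c\}$, and hence does not meet its closure. Lemma~\ref{lem:good}(c) shows that $T\cap O$ is finite.
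\end{itemize}
This proves the claim.

Choose a compact neighborhood $K\subset\Omega$ of $\bar u$ with $T\cap K=\{\bar u\}$. For large $n$, let $u_n'$ minimize $\Psi_1$ on the nonempty compact set $S_{k-1}(u_n)\cap K$. Then $\Psi_1(u_n')\le\Psi_1(u_n)<\ell$ and $\Psi_k(u_n')\to c$. Every accumulation point of $(u_n')$ therefore lies in $T\cap K$, so $u_n'\to\bar u$. For large $n$, the point $u_n'$ is interior to $K$ and is thus a local minimizer on $S_{k-1}(u_n')$. By Lemma~\ref{lem:good}(b), it is the projection of a regular point, with all $\sigma_a>0$ in the linearly independent case.

For any $k$, we may now pass to a subsequence along which the working set $B$ is fixed and the contacts converge to some $\bar t\in[0,1]^r$. Then $(\bar u,\bar t)$ lies in the closure of the definable set
\[
\{(u,t)\in\Gamma_{k,B}(\bar u):u\in S^{<\ell}\},
\]
to which we add the conditions $\sigma_a>0$ in the linearly independent case. By (T4), a continuous definable curve in this set converges to $(\bar u,\bar t)$. Along it, $\Psi_1$ is less than $\ell$ and tends to $\ell$. After shortening the curve, we may therefore assume that $\Psi_1$ is strictly monotone on it. The curve is then a continuous injection of an open interval into the one-dimensional manifold $\Gamma_{k,B}(\bar u)$. Its image is open, connected, and feasible, so it lies in an arc $\gamma$. We have $\ell\in(\alpha,\beta]$ and $\gamma(\ell)=(\bar u,\bar t)$, which gives a run from $\bar u$.

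In the linearly independent case, the $\sigma_a$ are continuous and nonzero on the arc and positive on part of it, so they are positive throughout. Constraints outside $B$ are active at only finitely many points of the arc. For $k\ge2$, this is Lemma~\ref{lem:good}(d). For $k=1$, admissibility shows that all but finitely many such points are projections of points of the manifolds $N_{1,B'}(\bar u)$ with $|B'|=1$, which are zero-dimensional and hence finite. The run is therefore complementary.
\end{proof}

\end{document}
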